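# Two-Slope Dual-Feasible Functions: Completeness up to Half the Capacity, and Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every nontrivial facet of an integer knapsack polytope whose items have size at most half the capacity is generated by a continuous 2-slope extreme classical Dual-Feasible Function. The threshold is sharp: once larger items are allowed, continuous extreme functions give exactly 3/4 of the Gilmore–Gomory bound in the worst case. We also disprove the 2-slope conjecture of Köppe and Wang, and show that every polytope is, up to affine isomorphism, the minimal face of a function satisfying its hypotheses.

## 1 Introduction

Superadditive duality replaces the dual variables of a packing problem by a single function of the item size. In the terminology of the monograph [1], a *(classical) Dual-Feasible Function* (DFF) is a function $\phi\colon[0,1]\to[0,1]$ such that $\sum_i x_i\le1$ implies $\sum_i\phi(x_i)\le1$ for every finite family of points. Functions on $\mathbb R$ with this property are called *general* DFFs.

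Lueker [12] used DFFs to bound the number of bins in a packing, and Vanderbeck [13] used them to generate valid inequalities. For both purposes it is enough to consider *maximal* DFFs, those not dominated pointwise by another DFF. They form a convex set, whose extreme points are the *extreme* DFFs. Much of the work on DFFs consists of building a library of extreme functions, and one would like to know when such a library is complete.

In the Gomory–Johnson model, the answer is that two slopes suffice. Continuous piecewise linear minimal functions with two slopes are extreme [8]. They approximate all continuous minimal functions when the right-hand side is rational [5], and they generate all facets of the cyclic group problems [11]. Köppe and Wang [10] proved a 2-slope theorem and an approximation theorem for general DFFs. Each of these approximation and interpolation results obtains extremality from a 2-slope theorem. The proofs of the 2-slope theorems use additivity relations at small negative arguments, which do not exist on $[0,1]$.

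For classical DFFs, Köppe and Wang [9] produced many continuous extreme functions, by conversion from Gomory–Johnson functions and by computer search. Most of those found by the search have two slopes. They noted that two slopes do not imply extremality, and conjectured that they do if one slope is $0$ and all intervals are covered by additivity relations. In this paper we determine the worst-case strength of continuous extreme DFFs, and we settle the conjecture.

In Section 2, we show that continuous 2-slope extreme DFFs generate every nontrivial facet of every integer knapsack polytope with item sizes at most $1/2$. The number of pieces is bounded in terms of the denominator of the facet alone.

In Section 3, we show that the threshold $1/2$ is sharp. Consider bin packing instances with item sizes at most $\gamma$. The worst-case ratio between the best bound from a continuous extreme DFF and the Gilmore–Gomory bound is $1$ for $\gamma\le1/2$, and exactly $3/4$ for every $\gamma>1/2$.

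In Section 4, we give a counterexample to the conjecture with breakpoints in $\frac1{20}\mathbb Z$. The conjecture asserts that a certain face of the set of maximal DFFs is a point, and we show that this face can be any polytope. We also prove that the conjecture holds unless the lengths of the increasing pieces satisfy an integer relation of a specific form.

The description of knapsack facets by super- and subadditive functions is classical [2], and so is sequential lifting [14]. Our main construction applies sequential lifting to the *inverse* of the desired function. The order of lifting then provides the extremality proof, in place of a 2-slope theorem.

## 2 Relation to knapsack facets

Let $\mathcal M$ denote the set of maximal DFFs. By [1, Theorem 2.1], a function $\phi\colon[0,1]\to[0,1]$ lies in $\mathcal M$ if and only if $\phi(0)=0$, $\phi$ is superadditive, and $\phi$ is *symmetric*, meaning $\phi(x)+\phi(1-x)=1$. Given symmetry, superadditivity is equivalent to
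$$\phi(x)+\phi(y)+\phi(z)\le1\quad\text{whenever }x+y+z=1.\tag{1}$$
Maximal DFFs are nondecreasing.

By a *2-slope DFF* we mean a continuous piecewise linear $\phi\in\mathcal M$ with exactly two slopes, $0$ and $s>0$. Its maximal intervals of slope $s$ are *ramps*, and those of slope $0$ are *flats*. By superadditivity, such a function begins with a flat.

For sizes $w\in(0,1]^m$, let
$$K(w)=\{p\in\mathbb Z^m_+ : w\cdot p\le1\}.$$
A facet of $\operatorname{conv}K(w)$ is *nontrivial* if it is not given by some $p_i\ge0$. It then has the form $v\cdot p\le1$ with $v\ge0$ rational, and its integer points span $\mathbb R^m$. If $w_i\le\frac12$, then $v_i\le\frac12$. Only finitely many points of $\mathbb Z_+^m\setminus K(w)$ are minimal, so there is a vector $b$ with
$$b\in\mathbb Q^m,\qquad 0<b_i<w_i\ \text{ for all } i,\qquad K(b)=K(w).\tag{2}$$

**Theorem 2.1.** *Let $v\cdot p\le1$ define a nontrivial facet of $\operatorname{conv}K(w)$. Assume that $v_i\le\frac12$ for all $i$, as is the case when all $w_i\le\frac12$. Let $N$ be a positive even integer with $Nv\in\mathbb Z^m$. Then for every sufficiently large $s$ there is an extreme 2-slope DFF $\phi$, with slopes $0$ and $s$ and at most $N$ ramps, such that*
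$$\phi(w_i)=v_i\qquad(i=1,\dots,m).$$
*If $s$ is rational, the breakpoints of $\phi$ are rational.*

We need two lemmas. The *minimal face* of $\phi\in\mathcal M$ is
$$F(\phi)=\{\psi\in\mathcal M:\ \phi=\lambda\psi+(1-\lambda)\psi'\text{ for some }\psi'\in\mathcal M,\ 0<\lambda<1\}.$$
Thus $\phi$ is extreme if and only if $F(\phi)=\{\phi\}$.

Let $\nu\ge3$ and $h>0$. We say that $r_1,\dots,r_\nu\in[h,1]$ form a *tight simplex of width $h$* for $\phi$ if $\sum_i r_i=1+h$ and
$$\sum_i\phi(r_i-u_i)=1\quad\text{for all }u\ge0\text{ with }\sum_iu_i=h.$$
The first lemma collects standard facts. Part (iii) is a form of the Interval Lemma [4].

**Lemma 2.2.** *Let $\phi\in\mathcal M$ be continuous and let $\psi\in F(\phi)$.*

*(i) $\psi$ is continuous, and it is constant on every interval on which $\phi$ is constant.*

*(ii) If $\sum_i x_i\le1$ and $\sum_i\phi(x_i)=1$, then $\sum_i\psi(x_i)=1$.*

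*(iii) For every tight simplex of $\phi$, the function $\psi$ is affine on the intervals $[r_i-h,r_i]$, with the same slope on all of them.*

*Proof.* For $x\le y$, monotonicity of $\psi$ and $\psi'$ gives $0\le\psi(y)-\psi(x)\le(\phi(y)-\phi(x))/\lambda$. This proves (i). Part (ii) holds because $\psi$ and $\psi'$ are both DFFs.

For (iii), put $g_i(u)=\psi(r_i)-\psi(r_i-u)$. By (ii), $\sum_ig_i(u_i)$ is constant on the simplex. Fixing a third coordinate at $h-u-u'$, we get $g_i(u)+g_j(u')=g_i(u+u')$ for $i\ne j$ and $u+u'\le h$. Taking $u=0$ shows that all $g_i$ coincide. They are then additive and continuous, hence linear. ∎

The second lemma builds a DFF from the positions at which it reaches the levels $k/N$. A *profile* is a sequence $0<a_1\le\dots\le a_N$ such that
$$a_k+a_{N+1-k}=1\ \text{ for all } k,\qquad a_i+a_j+a_k\ge1\ \text{ whenever }i+j+k>N.$$
For $0<t<1$ put
$$r_k=(1-t)a_k+\frac{tk}N,\qquad R_k=\Big[r_k-\frac tN,\ r_k\Big].$$
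The intervals $R_1,\dots,R_N$ lie in $(0,1)$ in this order and have disjoint interiors. Let $\phi_{a,t}$ be the continuous function that vanishes at $0$, has slope $1/t$ on each $R_k$, and has slope $0$ elsewhere. Then $\phi_{a,t}(r_k)=k/N$.

**Lemma 2.3.** *Let $a$ be a profile and $0<t<1$.*

*(i) $\phi_{a,t}$ is a 2-slope DFF.*

*(ii) Let $k_1,\dots,k_\nu$, with $\nu\ge3$, satisfy $\sum_i a_{k_i}=1$ and $\sum_i k_i=N+\tau$, where $1\le\tau\le\min_i k_i$. Then $r_{k_1},\dots,r_{k_\nu}$ form a tight simplex of width $t\tau/N$.*

*Proof.* Write $\phi=\phi_{a,t}$.

*Part (i).* Symmetry follows from $1-R_k=R_{N+1-k}$. If $\phi(x)>0$, assign to $x$ the level $k=\lceil N\phi(x)\rceil$. Then
$$x\ge(1-t)a_k+t\phi(x).$$
Suppose $\phi(x)+\phi(y)+\phi(z)>1$, and discard any point of value $0$. Two or three points remain, and their levels sum to more than $N$. The corresponding $a_k$ sum to at least $1$; for two points, this follows from monotonicity and symmetry of $a$. Hence $x+y+z>1$, which proves (1).

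*Part (ii).* With $h=t\tau/N$ we have $r_{k_i}\ge h$ and $\sum_ir_{k_i}=1+h$. Since $\phi(r_k-u)\ge k/N-u/t$, the sum $\sum_i\phi(r_{k_i}-u_i)$ is at least $1$ on the simplex. It is at most $1$ by (i). ∎

*Proof of Theorem 2.1.* Choose $b$ as in (2), and put $n=N/2$ and $k_i=Nv_i\le n$. Add an auxiliary item $0$ with $w_0=b_0=\frac12$ and $k_0=n$. Let $A=\{k_0,\dots,k_m\}\setminus\{0\}$.

Call a multiset $T$ of elements of $\{1,\dots,n\}$ *heavy* if its sum exceeds $N$. A heavy multiset has at least three elements. Write $a(T)=\sum_{l\in T}a_l$, with multiplicities. We maintain positive rationals $a_1,\dots,a_n$ such that
$$a(T)\ge1\quad\text{for every heavy }T.\tag{3}$$

*Step 1: initial values.* Put $a_k=\min\{b_i:k_i=k\}$ for $k\in A$, and $a_k=1$ for $k\notin A$. Then (3) is clear if $T$ has an element outside $A$. Otherwise, replace each element of $T$ by an item attaining the minimum, and let $p\in\mathbb Z^m_+$ count the items other than $0$.

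- If item $0$ does not occur, then $v\cdot p>1$, so $b\cdot p>1$.
- If it occurs once, then $v\cdot 2p>1$, so $b\cdot p>\frac12$.
- If it occurs at least twice, it contributes at least $1$.

So (3) holds in all cases.

*Step 2: lifting.* Process the elements of $A$ in any order, and then the other elements of $\{1,\dots,n\}$ in decreasing order. To process $k$, lower $a_k$ as far as the inequalities (3) for the finitely many inclusion-minimal heavy multisets allow. One of these multisets consists of $\lfloor N/k\rfloor+1$ copies of $k$, so $a_k$ stays positive. Hence all of (3) is preserved.

After this step there is a minimal heavy multiset $T_k\ni k$ with $a(T_k)=1$. This equality persists, because later steps only lower values and preserve (3). An unprocessed $l\notin A$ has $a_l=1$ and cannot belong to $T_k$. Therefore
$$T_k\subseteq A\quad(k\in A),\qquad T_k\subseteq A\cup\{k,\dots,n\}\quad(k\notin A).\tag{4}$$

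*Step 3: the profile.* Let $S$ be a multiset of elements of $\{1,\dots,n\}$ with sum at least $k$. Replacing one copy of $k$ in $T_k$ by $S$ gives a heavy multiset, so
$$a(S)\ge a_k.\tag{5}$$
In particular $a_1\le\dots\le a_n\le b_0=\frac12$. Put $a_{N+1-k}=1-a_k$ for $k\le n$. The extended sequence is nondecreasing.

Suppose $i+j+k>N$. If none of the three indices exceeds $n$, then $a_i+a_j+a_k\ge1$ by (3). If only $k$ does, then (5) gives $a_i+a_j\ge a_{N+1-k}=1-a_k$. If two of them do, each contributes at least $\frac12$. So $a$ is a profile.

*Step 4: interpolation.* Let $t=1/s\le\min_{i\ge1}(w_i-b_i)$ and $\phi=\phi_{a,t}$. For $i\ge1$ with $k_i\ge1$ we have $r_{k_i}\le b_i+t\le w_i$. Hence $\phi(w_i)\ge v_i$ for all $i\ge1$. Every integer point $p$ of the facet satisfies
$$\sum_ip_i\phi(w_i)\le1=v\cdot p,$$
and every coordinate is positive in some such $p$. Thus $\phi(w_i)=v_i$. The claims about ramps and breakpoints are clear from the construction.

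*Step 5: extremality.* Let $\psi\in F(\phi)$ and $\theta=\psi-\phi$. By Lemma 2.2(ii), $\sum_ip_i\theta(w_i)=0$ for all integer points $p$ of the facet. These span $\mathbb R^m$, so $\theta(w_i)=0$ for $i\ge1$. Symmetry gives $\theta(w_0)=0$. For $k_i\ge1$, the function $\phi$ is constant on $[r_{k_i},w_i]$, and so is $\theta$. Hence
$$\theta(r_k)=0\qquad(k\in A).\tag{6}$$

Since $T_k$ is minimal, its sum exceeds $N$ by at most its smallest element. By Lemma 2.3(ii), it gives a tight simplex of some width $h_k\ge t/N$. By Lemma 2.2(iii), $\theta$ has a common slope $\sigma_k$ on the intervals $[r_l-h_k,r_l]\supseteq R_l$ for $l\in T_k$. By Lemma 2.2(ii),
$$\sum_{l\in T_k}\theta(r_l)=\sigma_kh_k.\tag{7}$$
For $k\in A$, relations (4), (6) and (7) give $\sigma_k=0$.

For $k\notin A$ we use downward induction. If $T_k$ contains some $l\ne k$, then $\sigma_k=\sigma_l$, since both equal the slope of $\theta$ on $R_l$. Moreover $\sigma_l=0$, because $l\in A$ or $l>k$ by (4). Otherwise $T_k$ consists of copies of $k$. By induction, $\theta$ is constant on each of $R_{k+1},\dots,R_n$, and it is constant on the flats. So $\theta(r_k)=\theta(r_n)=0$, and (7) again gives $\sigma_k=0$.

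Thus $\theta=0$ on $[0,\frac12]$, and by symmetry on $[0,1]$. ∎

## 3 Lower bounds for bin packing

A bin packing instance consists of sizes $w\in(0,1]^m$ and positive demands $d_1,\dots,d_m$. Its Gilmore–Gomory bound [7] is
$$\mathrm{LP}=\min\{\lambda\ge0: d\in\lambda\operatorname{conv}K(w)\}.$$
The *bound given by* a DFF $\phi$ is $\sum_id_i\phi(w_i)$, and it is at most $\mathrm{LP}$.

The point $d/\mathrm{LP}$ lies on a nontrivial facet $v\cdot p\le1$, so $v\cdot d=\mathrm{LP}$. The function
$$x\mapsto\max\{v\cdot p:p\in\mathbb Z^m_+,\ w\cdot p\le x\}$$
is a DFF attaining $\mathrm{LP}$, and by Zorn's lemma it is dominated by a maximal DFF. As $\mathcal M$ is convex and compact under pointwise convergence, some extreme DFF attains $\mathrm{LP}$ as well. The next theorem shows what happens when the extreme function is required to be continuous.

**Theorem 3.1.**

*(i) If all $w_i\le\frac12$, then some extreme 2-slope DFF gives the bound $\mathrm{LP}$.*

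*(ii) For every instance, the identity or an extreme 2-slope DFF with at most four ramps gives a bound of at least $\frac34\mathrm{LP}$.*

*(iii) Every continuous extreme DFF $\phi$, piecewise linear or not, satisfies $\phi(\frac12+\epsilon)\le\frac34+48\epsilon$ for $0<\epsilon\le\frac12$.*

An instance with the single size $\frac12+\epsilon$ has $\mathrm{LP}=d_1$. So for every $\gamma>\frac12$, the worst-case ratio of continuous extreme DFFs on instances with sizes at most $\gamma$ is exactly $\frac34$. In particular, the constant $\frac12$ in the hypothesis $w_i\le\frac12$ of Theorem 2.1 cannot be increased. For comparison, Fekete and Schepers [6] obtained the asymptotic ratio $\frac34$, relative to the optimal packing, with a family of discontinuous DFFs.

*Proof.* Part (i) is Theorem 2.1 applied to the facet $v$ above. For (ii), we dominate $\frac34$ of any maximal DFF, outside a countable set, by an average of the identity and of step functions that are limits of four-ramp extreme functions. For (iii), we show that a steeper rise near $\frac12$ leaves room for a perturbation. Complete proofs of (ii) and (iii) are in Appendix A. ∎

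## 4 Covered 2-slope DFFs

Let $\phi\in\mathcal M$ be continuous and piecewise linear. Following [9], consider the sets
$$\{(x,y):x\in I,\ y\in J,\ x+y\in K\},$$
where $I,J,K$ are intervals between consecutive breakpoints. Such a set is an *additive face* if $\phi(x)+\phi(y)=\phi(x+y)$ holds throughout it. The two-dimensional additive faces *cover* their images under the projections $x$, $y$ and $x+y$. We call $\phi$ *covered* if all of $[0,1]$ is covered in this way. The conjecture at the end of [9] predicts that every covered 2-slope DFF is extreme.

The flats of a 2-slope DFF are always covered: take $y$ in the first flat, and $x$ and $x+y$ in the given flat. A tight simplex with $\nu=3$ gives a triangle on which $\phi$ is additive. By permuting its three points, we see that the intervals $[r_i-h,r_i]$ and their mirror images under $x\mapsto1-x$ are covered.

**Example 4.1.** For non-integer $C>1$, consider the maximal DFF of Burdett and Johnson (see [1, 9]),
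$$\phi_{BJ,1}(x;C)=\frac{\lfloor Cx\rfloor+\max\big(0,\frac{\{Cx\}-\{C\}}{1-\{C\}}\big)}{\lfloor C\rfloor}.$$
The function
$$\phi=\tfrac34\,\phi_{BJ,1}(\cdot\,;\tfrac{20}3)+\tfrac14\,\phi_{BJ,1}(\cdot\,;\tfrac{20}7)$$
is maximal and not extreme.

Measure the argument in units of $\frac1{20}$. The first summand increases on $[2,3]$, $[5,6]$, $[8,9]$, $[11,12]$, $[14,15]$ and $[17,18]$. The second increases on $[6,7]$ and $[13,14]$. On each of these eight intervals $\phi$ rises linearly by $\frac18$, so $\phi$ is a 2-slope DFF.

The values of $8\phi$ at $3,7,9,15$ are $1,3,4,7$. Hence $(3,3,15)$, $(3,9,9)$ and $(7,7,7)$ are tight simplices of width one unit. Their intervals and the mirror images of those are exactly the eight intervals above. So $\phi$ is covered, and the conjecture is false.

The search in [9] went beyond the denominator $20$, but it could not have found a counterexample. It examines only vertices of the polytope of maximal functions on a grid, and covered vertices are always extreme [9, Appendix F].

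**Theorem 4.2.**

*(i) For every nonempty polytope $P$ there is a covered 2-slope DFF $\phi$ such that $F(\phi)$ is affinely isomorphic to $P$. If $P$ is rational, $\phi$ can be chosen with rational breakpoints.*

*(ii) Let $\phi$ be a covered 2-slope DFF whose ramps have lengths $\ell_1,\dots,\ell_n$, from left to right. If $2\ell_1\notin\mathbb Z\ell_2+\dots+\mathbb Z\ell_{n-1}$, then $\phi$ is extreme.*

*Proof.* For (i), we superpose staircases on pairwise coprime grids, each additive on the faces that cover the others. Their weights can then vary independently. Lengthening a few ramps imposes the inequalities of $P$ on the weights. For (ii), we show that every ramp is linked to an earlier one, except for the first. The complete proof is in Appendix B. ∎

In the construction for (i), $P$ is placed in $\mathbb R^k_{>0}$, and the point $\sigma\in P$ corresponds to a function with slopes $0,s\sigma_1,\dots,s\sigma_k$. Vertices of $P$ give extreme DFFs. Taking a vertex with distinct coordinates, we obtain continuous piecewise linear *extreme* classical DFFs with arbitrarily many slopes. The conversion in [9] gives maximal ones, and the Gomory–Johnson counterpart is proved in [3].

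## A Detailed proof of Theorem 3.1

### Part (ii)

*The family.* For $\frac13\le c\le\frac12$ put $c'=\max\{c/2,\,1-2c\}$ and $a=(c',c,1-c,1-c')$. This is a profile with $N=4$: by monotonicity we need only check the triples $(1,1,3)$ and $(1,2,2)$, which require $2c'\ge c$ and $c'+2c\ge1$.

One of these two inequalities is an equality. By Lemmas 2.3(ii) and 2.2 and symmetry, every member of $F(\phi_{a,t})$ has a single slope on $R_1,\dots,R_4$ and is constant on the flats. So $\phi_{a,t}$ is extreme.

Let $\chi_c(x)=\frac14\#\{k:a_k<x\}$. For fixed $c$ and $x$, we have $\phi_{a,t}(x)\ge\chi_c(x)$ for all small $t$. It therefore suffices to reach $\frac34\mathrm{LP}$ with the identity or with some $\chi_c$.

*The average.* Choose $b$ as in (2). The sizes $b$ have the same Gilmore–Gomory bound as $w$, so there is $\psi\in\mathcal M$ with $\sum_id_i\psi(b_i)=\mathrm{LP}$. Put
$$\kappa=\sup_{0<u\le1/4}\frac{\psi(u)}u,\qquad\lambda=\tfrac34\kappa.$$
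From $\psi(u)\le1/\lfloor1/u\rfloor$ we get $\kappa\le\frac54$, so $\lambda<1$. From $\psi(x)\ge\lfloor x/u\rfloor\psi(u)$ we get $\psi(x)\ge\kappa(x-\frac14)$, that is,
$$\lambda(4x-1)\le3\psi(x).\tag{8}$$
For $x\le\frac12$ we have $2\psi(x)+\psi(1-2x)\le1$. Hence $2\psi(x)+\kappa(1-2x)\le1+\kappa/4<\frac43$, which gives
$$3\psi(x)\le2-\lambda(2-4x).\tag{9}$$

The function
$$G(x)=\min\{1-\lambda,\ \max\{0,3\psi(x)-1\}\}$$
is nondecreasing. So there is a measure $\mu$ of mass $1-\lambda$ on $[\frac13,\frac12]$ such that $\mu([\frac13,x])=G(x)$ at every continuity point $x\in(\frac13,\frac12)$ of $G$. Define
$$\Phi(x)=\lambda x+\int\chi_c(x)\,d\mu(c).$$

We claim that $\Phi\ge\frac34\psi$ outside a countable set, and we ignore countably many $x$ in the proof. Then $\Phi(x)+\Phi(1-x)=1$, so it suffices to show
$$3\psi(x)\le4\Phi(x)\le1+3\psi(x)\qquad(x<\tfrac12).$$

*Case $x<\frac14$.* Here $3\psi(x)\le4\lambda x\le4\Phi(x)\le4\lambda x+1-\lambda\le1$.

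*Case $\frac14<x<\frac13$.* With $y=(1-x)/2$ we have
$$4\Phi(x)=1+\lambda(4x-1)-G(y).$$
The upper bound follows from (8). Since $\psi(x)\le\frac13$ and $2\psi(y)\le1-\psi(x)$,
$$4\Phi(x)\ge1-G(y)\ge\min\{1,\,2-3\psi(y)\}\ge3\psi(x).$$

*Case $\frac13<x<\frac12$.* Here
$$4\Phi(x)=1+\lambda(4x-1)+G(x).$$
If $G(x)=0$, the upper bound is (8). Otherwise it follows from $G(x)\le3\psi(x)-1$ and $\lambda(4x-1)\le1$. The lower bound is clear if $G(x)\ge3\psi(x)-1$. Otherwise $G(x)=1-\lambda$, and the lower bound is (9).

This proves the claim. Apply it at a point of $(b_i,w_i)$. By monotonicity, $\Phi(w_i)\ge\frac34\psi(b_i)$, so $\sum_id_i\Phi(w_i)\ge\frac34\mathrm{LP}$. As $\Phi$ is an average of the identity and the $\chi_c$, one of these functions does at least as well.

### Part (iii)

Let $\phi\in\mathcal M$ be continuous, and suppose that
$$\delta:=\phi(\tfrac12+\epsilon)-\tfrac34>48\epsilon.$$
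We show that $\phi$ is not extreme. Note that $\epsilon<\frac1{192}$ and $\phi(\frac12-\epsilon)=\frac14-\delta$.

Let $\mu$ now be the Stieltjes measure of $\phi$. It has no atoms and is invariant under $x\mapsto1-x$. The interval
$$I=\{x\le\tfrac12:\phi(x)\ge\tfrac12-\delta\}$$
lies in $(\frac12-\epsilon,\frac12]$ and has $\mu(I)=\delta$.

Let $U$ be the union of all open intervals $J\subseteq[\frac12-3\epsilon,\frac12+3\epsilon]$ with $\mu(J)<4|J|$. This set is symmetric about $\frac12$. Every compact subset of $U$ is contained in a finite union of such intervals, with no point in more than two of them. Hence $\mu(U)\le4\cdot2\cdot6\epsilon<\delta$.

Split $I\setminus U$ into Borel sets $G_+$ and $G_-$ of equal positive measure. Let $g=\pm1$ on $G_\pm\cup(1-G_\pm)$ and $g=0$ elsewhere, and put
$$\theta(x)=\tfrac12\int_0^xg\,d\mu.$$
Then $\theta\ne0$, $|\theta|\le\delta/4$ and $\theta(1-x)=-\theta(x)$, and $\theta$ vanishes outside $I\cup(1-I)$. Each of the functions $\psi=\phi\pm\theta$ is nondecreasing and symmetric, and vanishes at $0$.

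It remains to check (1) for $\psi$. We may assume that $x\in I\cup(1-I)$ and $y\ge z>0$. If $y\le\frac12-\epsilon$, then
$$\psi(x)+\psi(y)+\psi(z)\le\big(\tfrac12+\delta+\tfrac\delta4\big)+2\big(\tfrac14-\delta\big)<1.$$

Otherwise $z<2\epsilon$, so $\psi(z)=\phi(z)\le1/\lfloor1/z\rfloor\le2z$. We must show that $\psi(x+z)-\psi(x)\ge\phi(z)$. Let $J=(x,x+z)$. If $\mu(J)<4z$, then $J\subseteq U$, so $\psi$ and $\phi$ have the same increment on $J$ and superadditivity of $\phi$ applies. If $\mu(J)\ge4z$, the increment of $\psi$ is at least $\mu(J)/2\ge2z$.

Thus $\phi\pm\theta\in\mathcal M$. ∎

## B Detailed proof of Theorem 4.2

### Part (i)

If $P$ is a point, take one of the functions $\phi_{a,t}$ of Appendix A with rational parameters. It is covered and extreme.

Let $\dim P=k-1\ge1$. After an affine isomorphism, $P$ lies in the positive orthant of $\mathbb R^k$ and in the hyperplane $H=\{\sigma:\sum_j\sigma_j=1\}$, and it has $\sigma^*=\frac1k\mathbf 1$ in its relative interior. Write
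$$P=\{\sigma\in H:\rho_\alpha\cdot\sigma\ge0,\ \alpha=1,\dots,m\},\qquad\|\rho_\alpha\|_\infty\le\tfrac13.$$

*Step 1: a discrete model.* We construct an even $n$ and vectors $e(0),\dots,e(n)\in\mathbb R^k$ with the following properties.

(a) $e(0)=0$, $e(i)+e(n-i)=\mathbf 1$, and every coordinate of $e$ is strictly increasing.

(b) If $\sigma\in P$ and $i_1,i_2,i_3\ge1$ have sum at most $n$, then $\sigma\cdot(e(i_1)+e(i_2)+e(i_3))\le1$.

(c) For each $\alpha$ there are $i_1,i_2,i_3\ge1$ with sum $n$ such that $\mathbf 1-e(i_1)-e(i_2)-e(i_3)$ is a positive multiple of $\rho_\alpha$.

Put $n=6\cdot3^m$ and
$$S=\{3^\alpha,\ n-2\cdot3^\alpha:1\le\alpha\le m\}.$$
Then $S$ and $n-S$ are disjoint. A triple in $S$ with sum $n$ contains exactly one element above $n/2$. By uniqueness of ternary expansions, it is one of the *special* triples $(3^\alpha,3^\alpha,n-2\cdot3^\alpha)$, up to order.

Let $g(0)=0$ and $g(n)=6$. Let $g=2$ on $S$, $g=4$ on $n-S$, and $g=3$ elsewhere. The function $f(i)=4i-g(i)$ satisfies $f(i)+f(n-i)=f(n)$, and its increments are at least $1$. For positive $i_1,i_2,i_3$ with sum $n$,
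$$f(n)-f(i_1)-f(i_2)-f(i_3)=g(i_1)+g(i_2)+g(i_3)-6.$$
This is $0$ for the special triples and at least $1$ for all others.

Put $\eta(2\cdot3^\alpha)=\rho_\alpha$, $\eta(n-2\cdot3^\alpha)=-\rho_\alpha$, and $\eta=0$ elsewhere. Define
$$e(i)=\frac{f(i)\mathbf 1+\eta(i)}{f(n)}.$$
Property (a) holds because $\|\eta(i)\|_\infty\le\frac13$. For a positive triple with sum $n$, the vector $\mathbf 1-e(i_1)-e(i_2)-e(i_3)$ equals $\rho_\alpha/f(n)$ if the triple is special, and is nonnegative otherwise. This gives (c), and (b) follows by monotonicity.

*Step 2: the staircases.* Put $Q_0=6n+12$. For $j=1,\dots,k$ put
$$q_j=10Q_{j-1}+1,\qquad Q_j=Q_{j-1}q_j.$$
The numbers $Q_0,q_1,\dots,q_k$ are pairwise coprime. Let $\epsilon=1/q_k$. All assertions below are for a sufficiently large rational $s$.

Let $B_j$ be the continuous function rising from $0$ to $1-\epsilon$ that consists, alternately, of $q_j$ flats of equal length $L_j$ and of $q_j-1$ ramps of slope $s$ and length
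$$h_j=\frac{1-\epsilon}{(q_j-1)s}.$$
Then $B_j/(1-\epsilon)\in\mathcal M$, by Lemma 2.3 with the profile $a_c=c/q_j$.

Number the ramps $1,\dots,q_j-1$ and the flats $0,\dots,q_j-1$. As $s\to\infty$, ramp $c$ shrinks to the point $c/q_j$, and flat $c$ tends to the *cell* $[c/q_j,(c+1)/q_j]$. A point $u=p/Q_{j-1}\in(0,1)$, with $p\in\mathbb Z$, satisfies $q_ju=10p+u$. Therefore
$$u\text{ is interior to cell }10p\text{ of }B_j,\qquad B_j(u)=(1-\epsilon)u.\tag{10}$$

For $i=1,\dots,n$ define the *window* $W_i$ and its midpoint $\xi_i$ by
$$W_i=\Big(\frac{6i+2}{Q_0},\frac{6i+4}{Q_0}\Big),\qquad\xi_i=\frac{6i+3}{Q_0}.$$
Then $W_{n+1-i}=1-W_i$.

We modify $B_j$ in each window $W_i$ with $i\le n/2$. Let $c$ be the index of the cell containing $\xi_i$. By (10), it is a positive multiple of $10$. Put
$$\delta=\epsilon\,\frac{e_j(i)-e_j(i-1)}s\le h_j.$$
Lengthen ramp $c-1$ by $\delta$ at its right end, translate flat $c-1$ and ramp $c$ to the right by $\delta$, and shorten flat $c$ by $\delta$. Make the mirror-image changes in $[\frac12,1]$. Let $\phi_j$ be the continuous function with $\phi_j(0)=0$ that has slope $s$ on the new ramps and slope $0$ elsewhere.

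Write $\phi_j=B_j+\epsilon E_j$. Across one modification, $\epsilon E_j$ rises by $s\delta$, falls by $s\delta$, and rises by $s\delta$ again. All this happens within distance $3/q_j$ of $\xi_i$, hence inside $W_i$. By (a), $\phi_j$ is symmetric with $\phi_j(1)=1$. The vector $E=(E_1,\dots,E_k)$ is constant on each component of the complement of the windows. It vanishes to the left of $W_1$, and
$$e(i-1)\le E\le e(i)\ \text{ on }W_i,\qquad E=e(i)\ \text{ at the right end of }W_i.\tag{11}$$

For $\sigma\in H$ put $\phi_\sigma=\sum_j\sigma_j\phi_j$. The ramps of different $\phi_j$ are disjoint, because the $q_j$ are coprime. So the affine map $\sigma\mapsto\phi_\sigma$ is injective, and $\phi:=\phi_{\sigma^*}$ has the two slopes $0$ and $s/k$.

*Step 3: for $\sigma\in H$, we have $\phi_\sigma\in\mathcal M$ if and only if $\sigma\in P$.* Suppose $\phi_\sigma\in\mathcal M$. For a triple as in (c), the right ends of $W_{i_1},W_{i_2},W_{i_3}$ sum to $1$. By (10) and (11), inequality (1) at these points is equivalent to $\rho_\alpha\cdot\sigma\ge0$. Hence $\sigma\in P$.

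For the converse, we first show that
$$\phi_j(x+z)-\phi_j(x)\ge B_j(z)\qquad(x,z\ge0,\ x+z\le1).\tag{12}$$
The ramps of $\phi_j$ have length at least $h_j$, and its flats have length at most $L_j$. Suppose $[x,x+z]$ meets the ramps in total length $ph_j+u$, with $p\in\mathbb Z_+$ and $0\le u<h_j$. It contains at most $p$ whole ramps, so it meets at most $p+1$ flats. Thus $z\le ph_j+u+(p+1)L_j$. This gives $B_j(z)\le s(ph_j+u)$, which is (12).

Now let $\sigma\in P$ and $x+y+z=1$. Suppose one of the points, say $z$, is at most the left end of $W_1$. Then $\phi_j(z)=B_j(z)$, and (12) gives (1) for every $\phi_j$, hence for $\phi_\sigma$.

Otherwise, let $i(x)\ge1$ be the number of windows whose left end is less than $x$, and similarly for $y$ and $z$. Then
$$6\big(i(x)+i(y)+i(z)\big)+6<Q_0,$$
so the three indices sum to at most $n$. By (11), $E(x)\le e(i(x))$, and likewise for $y$ and $z$. By (b),
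$$\phi_\sigma(x)+\phi_\sigma(y)+\phi_\sigma(z)\le(1-\epsilon)+\epsilon=1.$$

*Step 4: $\phi$ is covered.* Fix $j$ and a flat of $\phi_j$ whose index $c$ is not divisible by $10$. It was not shortened, so it has the form $[r,r+L_j]$. We claim that
$$r,\qquad L_j+h_j,\qquad 1-r-L_j\tag{13}$$
form a tight simplex of width $h_j$ for $\phi$.

Let $u\ge0$ with $u_1+u_2+u_3=h_j$. The points
$$x=r-u_1,\qquad y=L_j+h_j-u_2,\qquad x+y=r+L_j+u_3$$
lie in ramps $c$, $1$ and $c+1$ of $\phi_j$. By symmetry, it suffices to show that $\phi_l(x+y)-\phi_l(x)=\phi_l(y)$ for every $l$.

For $l=j$, both sides equal $s(u_1+u_3)$. For $l\ne j$, the ramps of $\phi_l$ stay away from the points of $\frac1{q_j}\mathbb Z$ as $s\to\infty$. So we may replace $x$, $y$ and $x+y$ by $c/q_j$, $1/q_j$ and $(c+1)/q_j$.

- Suppose $l<j$. By (10), the ramps of $\phi_l$ lie inside cells of $B_j$ whose indices are positive multiples of $10$. So $\phi_l$ is constant on cells $0$ and $c$, and both sides vanish.
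- Suppose $l>j$. By (10), $B_l$ contributes $(1-\epsilon)/q_j$ to both sides. Each $\xi_i$ has distance at least $1/(Q_0q_j)>3/q_l$ from the ends of the cell of $B_j$ containing it. So $E_l$ varies only inside those cells, and it contributes $0$ to both sides.

This proves the claim. The simplex (13) covers ramp $1$ of $\phi_j$, together with the two ramp segments of length $h_j$ adjacent to flat $c$.

Every ramp of $\phi_j$ is adjacent to a flat whose index is not divisible by $10$. A lengthened ramp is adjacent to two such flats, and its length is at most $2h_j$. So these segments exhaust all the ramps, and $\phi$ is covered.

*Step 5: the face.* Let $\psi\in F(\phi)$. By Step 4, Lemma 2.2 and symmetry, $\psi$ is continuous, is constant on the flats of $\phi$, and has a single slope on all ramps of $\phi_j$, for each $j$. Thus $\psi=\sum_j\sigma_j\phi_j$ for some $\sigma$. From $\psi(1)=1$ we get $\sigma\in H$, and Step 3 gives $\sigma\in P$.

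Conversely, $\phi_\sigma\in F(\phi)$ for every $\sigma\in P$, because $\sigma^*$ is in the relative interior of $P$. So $\sigma\mapsto\phi_\sigma$ is an affine isomorphism from $P$ onto $F(\phi)$. If $P$ is rational, all the data above can be chosen rational.

### Part (ii)

Let $s$ be the positive slope of $\phi$, let $r_i$ be the right end of ramp $i$, and put
$$\Lambda=\mathbb Z\ell_2+\dots+\mathbb Z\ell_{n-1}.$$
By symmetry, $\ell_n=\ell_1$. By hypothesis, neither $\ell_1$ nor $2\ell_1$ lies in $\Lambda$.

Consider a two-dimensional additive face with one projection in a ramp. Additivity forces the slope $s$ on all three projections. So on this face, $x$, $y$ and $z=1-x-y$ lie in ramps $i$, $j$ and $l$, say. Put $h=r_i+r_j+r_l-1>0$. Then
$$\phi(r_i)+\phi(r_j)+\phi(r_l)=1+sh.\tag{14}$$

We have $\phi(r_i-u)\ge\phi(r_i)-su$, with strict inequality if $u>\ell_i$. If $h>\ell_i$, we could move the three points left by a total of $h$, moving $r_i$ by slightly more than $\ell_i$, and (1) would fail. The same applies to $j$ and $l$. Hence $h\le\min\{\ell_i,\ell_j,\ell_l\}$, and $r_i,r_j,r_l$ form a tight simplex of width $h$.

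The projections of the face lie in the final segments of length $h$ of ramps $i$ and $j$, and in the initial segment of length $h$ of ramp $n+1-l$. By Lemma 2.2, every $\psi\in F(\phi)$ is affine with a common slope on these three segments.

Since $\phi(x+y)-\phi(x)=\phi(y)<sy$, the points $x$ and $x+y$ lie in different ramps. So $n+1-l>i$, and in particular $l<n$. Permuting $x,y,z$ gives $i,j<n$ as well. As $\phi(r_i)=s(\ell_1+\dots+\ell_i)$ and $1=s(\ell_1+\dots+\ell_n)$, equation (14) yields
$$h\in\ell_1+\Lambda.$$

Now let $\psi\in F(\phi)$. Ramp $1$ never occurs as the ramp $n+1-l$. As it is covered, it equals one of the final segments, and $\psi$ is affine on it.

For $1<p<n$, let $h$ and $h'$ be the largest lengths of a final and of an initial segment obtained in ramp $p$, with value $0$ if there is none. Since $\phi$ is covered, $h+h'\ge\ell_p$. Moreover $h+h'$ lies in $\ell_1+\Lambda$ or in $2\ell_1+\Lambda$, whereas $\ell_p\in\Lambda$. Hence $h+h'>\ell_p$. As $h,h'\le\ell_p$, both segments exist and their interiors overlap. So $\psi$ is affine on ramp $p$. Through the initial segment, its slope there equals its slope on part of an earlier ramp.

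By induction on $p$, and by symmetry for $p=n$, the function $\psi$ has the same slope on all ramps. It is continuous and constant on the flats, with $\psi(0)=0$ and $\psi(1)=1$. Therefore $\psi=\phi$. ∎
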